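# Hypergradients Beyond Lower-Level Singleton: An Impossibility Theorem and a Sharp Smoothness Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Bi-level Descent Aggregation (BDA), introduced by Liu et al. (2020), approximates the value function of a bi-level program without the Lower-Level Singleton (LLS) condition. In practice it is used through its derivative, the hypergradient. We determine how far the guarantee extends from values to hypergradients. First, without LLS, no algorithm estimates the hypergradient consistently. This holds for randomized algorithms with arbitrarily many queries to derivatives of all orders, on $C^\infty$ problems in three variables with an analytic value function. With LLS, a consistent estimator exists. Second, we locate the threshold for BDA itself when the lower-level objective is $C^r$ and has growth order $p$. If $p>r$, its hypergradients can converge almost everywhere to any prescribed measurable vector field. If $p<r$, they converge almost everywhere to the correct limit.

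## 1. Introduction

A Bi-Level Program (BLP) minimizes an Upper-Level (UL) objective $F$ over the solutions of a Lower-Level (LL) subproblem with objective $f$. Its optimistic form is

$$\min_{x\in\mathcal X}\varphi(x),\qquad \varphi(x)=\min_{y\in\mathcal S(x)}F(x,y),\qquad \mathcal S(x)=\arg\min_{y\in\mathbb R^m}f(x,y).\tag{1}$$

The LLS condition says that every $\mathcal S(x)$ is a single point. BDA builds a surrogate $\varphi_K$ from $K$ inner steps. Liu et al. (2020) proved that its optimal values converge and that cluster points of its global minimizers solve Eq. (1), with or without LLS. The outer loop, however, follows $\nabla\varphi_K$. We ask whether their guarantee can be upgraded from $\varphi$ to $\nabla\varphi$, by BDA or by any other method.

**Table 1.** Hypergradients for a convex $C^r$ LL objective. In every row, the values $\varphi_K(x)$ converge.

| LL structure | Hypergradient of BDA | Consistent estimator |
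|---|---|---|
| Growth order $p<r$ | Correct limit a.e. (Theorem 3) | Exists |
| Growth order $r<p<\infty$ | Any limit a.e. (Theorem 2) | Exists (Proposition 1) |
| No growth condition, LLS | Any limit a.e. (Theorem 2) | Exists (Proposition 1) |
| No growth condition, w/o LLS | Any limit a.e. (Remark 2) | **Does not exist** (Theorem 1) |

### 1.1 Related Work

Derivatives of iterates are known to converge under contraction (Gilbert, 1992; Bolte et al., 2022). The journal version of BDA (Liu et al., 2023) weakens the assumptions for value convergence, but its stationarity result needs a strongly convex LL objective. Other positive results use Morse–Bott or Polyak–Łojasiewicz conditions (Arbel & Mairal, 2022; Chen et al., 2024; Masiha et al., 2026), which correspond to $p=2$. Wu et al. (2026) treat uniformly convex LL objectives under additional structural assumptions.

The closest lower bound is due to Chen et al. (2024). For each iteration budget, they give a problem whose dimension grows with the budget and on which zero-respecting methods do not move. That problem has a strictly convex quadratic LL objective, so it does not rule out convergence in the limit. Bolte et al. (2025) show that $\varphi$ itself can be highly irregular. In our examples the dimension is fixed, $\varphi$ is smooth, and the failure persists as $K\to\infty$.

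Several of our tools have earlier sources. Theorem 1 adapts the locking argument of learning in the limit (Gold, 1967; Blum & Blum, 1975). Smooth convex counter-examples built from nested sets appear in Bolte & Pauwels (2022). Lemma 4 is in the spirit of Alberti (1991). Lemma 6 is a relative of the Lipschitz stratification theorems (Parusiński, 1994), and we derive it from a theorem of Fefferman & Shvartsman (2018).

### 1.2 Our Contributions

Table 1 summarizes the results.

- We prove that dropping LLS makes hypergradient estimation impossible for every algorithm, even in the limit (Theorem 1). Under LLS it is possible (Proposition 1). Thus the two scenarios, which have the same guarantees for values, separate at first order.
- For every $p>r$, we construct problems on which BDA's hypergradients converge to an arbitrary field, for all admissible step sizes and initializations (Theorem 2).
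- We show that this exponent is sharp. For $p<r$, BDA differentiates correctly almost everywhere, without LLS, continuity of $\mathcal S$, or any algebraic assumption on the data (Theorem 3).

## 2. Hypergradients for BLPs

### 2.1 Solution Strategies by Unrolling

Throughout, $\mathcal X=[0,1]^n$, $f^*(x)=\min_yf(x,y)$, and $C$ denotes a constant that may change between occurrences. Except in Example 1, we assume the following.

**Assumption 1.** $F$ and $f$ are $C^2$ on $\mathbb R^n\times\mathbb R^m$. For $x\in\mathcal X$, $F(x,\cdot)$ is $L_F$-smooth and $\sigma$-strongly convex, $f(x,\cdot)$ is $L_f$-smooth and convex, and $\mathcal S(x)\ne\emptyset$.

Liu et al. (2020) also ask that $F(x,\cdot)$ be Lipschitz. On all of $\mathbb R^m$ this contradicts strong convexity, so we read it on bounded sets, where it is automatic.

Let $y^*(x)$ be the minimizer of $F(x,\cdot)$ on $\mathcal S(x)$. From a fixed $y_0$, BDA computes

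$$y_{k+1}=y_k-G_k(x,y_k),\qquad G_k=\alpha_ks_u\nabla_yF+(1-\alpha_k)s_l\nabla_yf,\tag{2}$$

and sets $\varphi_K(x)=F(x,y_K(x))$. The parameters are *admissible* if $s_l\in(0,1/L_f]$, $s_u\in(0,2/(L_F+\sigma)]$, $\alpha_k\in(0,1)$, and $\alpha_k=c/k$ for some $c>0$ and all large $k$. This includes the schedule of Liu et al. (2020), and we always assume it.

**Definition 1.** The function $f(x,\cdot)$ has *growth order* $p\ge2$ if, on each bounded set, $\operatorname{dist}(y,\mathcal S(x))^p\le C\,(f(x,y)-f^*(x))$ for some $C$. The constant may depend on $x$.

### 2.2 The Basic Issue and a Counter-Example

The proof recipe of Liu et al. (2020) requires that $y_K(x)$ approach $\mathcal S(x)$ uniformly and that $\varphi_K\to\varphi$. Their Theorem 3 and Remark 6 apply it to block coordinate descent. The next example shows that the recipe does not control gradients, even for a convex quartic.

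**Example 1.** Let $\gamma=0.34$. For $z\in\mathbb C^4\cong\mathbb R^8$, with indices modulo 4, put

$$Q(z)=\sum_j\Big(\tfrac14|z_j|^4+\tfrac{\gamma^2}2|z_j|^2|z_{j+1}|^2-2\gamma^3\operatorname{Re}(\bar z_{j+1}z_j^3)\Big).$$

For a direction $\xi$, write $R_j=\operatorname{Re}(\bar z_j\xi_j)$, $A_j=|z_j\xi_j|$, $B_j=|z_j\xi_{j+1}|$ and $C_j=|z_{j+1}\xi_j|$. Then

$$D^2Q(z)[\xi,\xi]\ge\sum_j\big(2R_j^2+4\gamma^2R_jR_{j+1}\big)+\sum_j\big(A_j^2+\gamma^2(B_j^2+C_j^2)-12\gamma^3A_j(B_j+C_j)\big).$$

Both sums are nonnegative because $2\gamma^2<1$ and $72\gamma^4<1$. So $Q$ is convex. Also $Q(z)\ge(\frac14-2\gamma^3)\sum_j|z_j|^4$, so $0$ is its only minimizer.

Set $z=y+(e^{ix},0,0,0)$, $f=Q(z)$ and $F=x+\operatorname{Re}\sum_jz_j$, so that $\varphi(x)=x$. From $y_0=0$, minimize alternately over the even and the odd coordinates. If the frozen block has $z_j\ne0$ and $z_{j+2}=0$, then $z_{j+1}=\gamma z_j^3/|z_j|^2$, $z_{j-1}=0$ is stationary with positive definite block Hessian. It is therefore the unique block minimizer. After $K$ updates,

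$$\varphi_K(x)=x+\gamma^{K-1}\cos(3^{K-1}x)+\gamma^K\cos(3^Kx).$$

Iterates and values converge uniformly and linearly. However, $\varphi_K'(x)=1-1.02^{K-1}T(3^{K-1}x)$, where $T(t)=\sin t+1.02\sin3t$ has only simple zeros. The set where $|T(3^{K-1}x)|\le K^{-2}$ has measure $O(K^{-2})$. By Borel–Cantelli, $|\varphi_K'|\to\infty$ almost everywhere.

One might hope to repair this by a better choice of inner method. Section 3 shows that no choice works beyond LLS.

## 3. Impossibility Beyond Lower-Level Singleton

**Definition 2.** An *estimator* for a class of problems is a Borel, possibly randomized procedure with inputs $x\in\mathcal X$, $K\in\mathbb N$ and the constants of Assumption 1. It adaptively selects points $(x',y')$ and receives the exact values and all partial derivatives of $F$ and $f$ there. On each problem in the class, it stops almost surely and returns a vector $g_K(x)$. It is *consistent* if $g_K(x)\to\nabla\varphi(x)$ in probability on each such problem, with $x$ uniform on $\mathcal X$.

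There is no bound on the number of queries. Unrolling, implicit differentiation, penalty methods and finite differences are all covered. The proofs for Sections 3 and 4 are in the Appendix.

### 3.1 Hidden Solution Sets

Take $n=1$, $y=(u,t)\in\mathbb R^2$ and $F=\frac12(u^2+t^2)$. A *schedule* is a sequence $\mathbf e=(e_i)_{i\ge1}$ with $1\le e_1\le e_2\le\dots\le2$. Each $e_i$ is a trigonometric polynomial in $x$ of degree at most $i$, and the limit $e$ is also a trigonometric polynomial. For $\tau\in[0,1]$, let $\tau_i=2^{-i}\lfloor2^i\tau\rfloor$ and define

$$\ell_{3i-2}=t-\tau_i-2^{-i},\qquad \ell_{3i-1}=\tau_i-t,\qquad \ell_{3i}=e_i(x)-u.$$

Fix a smooth even convex $\omega$ with $\omega(a)=|a|$ for $|a|\ge1$, and let $M(a,b)=\frac12(a+b+\omega(a-b))$. This function is convex and nondecreasing in each argument. It lies between $\max(a,b)$ and $\max(a,b)+1$, and it equals $\max(a,b)$ when $|a-b|\ge1$.

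Fix also a smooth convex $\vartheta\ge0$ that vanishes exactly on $(-\infty,0]$ and has bounded derivatives of every positive order. With a small absolute constant $c_0>0$, set

$$h_0=-1,\qquad h_j=M(2h_{j-1},\,j\ell_j-2),\qquad f=c_0\sum_{j\ge1}2^{-j^2}\vartheta(h_j).\tag{3}$$

Let $\mathcal H$ be the class of these problems, indexed by $(\mathbf e,\tau)$.

**Lemma 1.** *Every problem in $\mathcal H$ satisfies Assumption 1 with $\sigma=L_F=L_f=1$. Moreover:*

1. *$f$ is $C^\infty$, and its derivatives of each positive order are bounded uniformly over $\mathcal H$.*
2. *$\mathcal S(x)=[e(x),\infty)\times\{\tau\}$ and $\varphi(x)=\frac12(e(x)^2+\tau^2)$.*
3. *For each point with $t\ne\tau$ there is $J$ such that all problems in $\mathcal H$ with the same $\ell_1,\dots,\ell_J$ have the same $f$ near that point.*

In particular, $\mathcal S$ is continuous, so the convergence theorems of Liu et al. (2020) apply throughout $\mathcal H$. An estimator almost never finds the line $t=\tau$, and so it sees only a finite part of the schedule.

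**Lemma 2.** *Fix an estimator, an index $K$, a schedule $\mathbf e$ and $\delta>0$. Draw $x$ and $\tau$ independently and uniformly from $[0,1]$. There is $I$ such that replacing $\mathbf e$ by any schedule with the same first $I$ terms changes $g_K(x)$ with probability at most $\delta$.*

### 3.2 Separating the Two Scenarios

**Theorem 1.** *For every estimator for $\mathcal H$ and all $B,\epsilon>0$, there is a problem in $\mathcal H$ on which*

$$\liminf_{K\to\infty}\ \mathbb P\big(|g_K(x)-\varphi'(x)|\le B\big)<\epsilon.$$

*The probability is over uniform $x\in[0,1]$ and the estimator's randomness.*

Both the failure of LLS and the absence of a growth order are needed.

**Proposition 1.** *Among problems with $\varphi$ differentiable almost everywhere, each of the following classes has a consistent deterministic estimator that uses only values and $y$-gradients:*

1. *the problems satisfying LLS;*
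2. *the problems in which $f(x,\cdot)$ has some finite growth order for almost every $x$.*

**Remark 1.** Neither statement gives the estimator a bound on the derivatives of $\varphi$. Under LLS, the accuracy of a computed value can be certified, so a safe finite-difference step can be chosen. On $\mathcal H$, the values converge but admit no such certificate.

## 4. Theoretical Investigations of BDA

We now ask when $\nabla\varphi_K$ itself is correct. Both sides of the threshold use the following fact.

**Lemma 3.** *For every $x\in\mathcal X$, the iterates of Eq. (2) satisfy $y_k\to y^*(x)$ and $y_{k+1}-y_k=o(1/k)$.*

### 4.1 Arbitrary Limits Above the Threshold

The idea is to shift the LL gradient by a displacement that vanishes at the solution but has a prescribed slope in $x$.

**Lemma 4.** *Let $\zeta:\mathcal X\to\mathbb R^n$ be measurable. There is a continuous function $\rho(x,t)$ on $\mathbb R^n\times\mathbb R$, smooth for $t>0$ and zero for $t\notin(0,\frac12)$, such that:*

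1. *$|\partial_t\rho|\le\frac12$, and $\partial_t\rho\to0$ uniformly as $t\downarrow0$;*
2. *$|\partial^\beta\rho|\le C_{\beta,\epsilon}\,t^{1-|\beta|-\epsilon}$ for $t>0$, every multi-index $\beta$ and every $\epsilon>0$;*
3. *$\nabla_x\rho(x,t)\to\zeta(x)$ as $t\downarrow0$, for almost every $x\in\mathcal X$.*

**Theorem 2.** *Let $r\ge2$ be an integer and let $p>r$. Let $\psi\in C^\infty(\mathbb R^n)$, and let $g:\mathcal X\to\mathbb R^n$ be measurable. There is a problem with $m=1$, $F\in C^\infty$, $f\in C^r$, growth order $p$, $\mathcal S\equiv\{0\}$ and $\varphi=\psi$, such that for every $y_0$ and all admissible parameters,*

$$\nabla\varphi_K(x)\to g(x)\quad\text{for almost every }x\in\mathcal X.$$

*If no growth order is required, $f$ can be taken $C^\infty$.*

**Remark 2.** Adding a coordinate $y'$ that enters only $F$, through $\frac12y'^2$, gives the same result without LLS.

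**Remark 3.** Take $\psi(x)=x$ and $g\equiv-1$. Let $x_1<x_2$ with $\varphi_K'(x_1)\to-1$. For large $K$ we have $\varphi_K(x_1)<\varphi_K(x_2)$, so $\varphi_K$ has a local minimizer in $(x_1,x_2)$. Every point of $\mathcal X$ is therefore a limit of local minimizers of $\varphi_K$. This shows that the uniform neighborhood modulus in Theorem 4 of Liu et al. (2020) cannot be dropped.

### 4.2 A Proof Recipe for Derivatives

Fix $x$, a direction $d\in\mathbb R^n$, and a candidate $v\in\mathbb R^m$ for the limit of $Dy_K(x)d$. Put

$$H_k=D_yG_k(x,y_k),\qquad b_k=DG_k(x,y_k)[d,v].$$

For $\eta\in(0,1)$, consider the block $K\le k\le K'=\lceil(1+\eta)K\rceil$. On each block we seek vectors $w_k$ with two properties, uniformly in $k$ as $K\to\infty$:

1. **Slow variation property:** $w_k=o(1)$ and $w_{k+1}-w_k=o(1/K)$.
2. **Small residual property:** $\|H_kw_k+b_k\|\le(C\eta+o(1))/K$, with $C$ independent of $\eta$.

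**Proposition 2.** *If such vectors exist for every $\eta\in(0,1)$, then $Dy_K(x)d\to v$.*

### 4.3 Convergence Below the Threshold

Let $f\in C^r$ with $3\le r<\infty$. When $p<r$, the iterates stay so close to $\mathcal S(x)$ that $f$ can be replaced by a Taylor polynomial. We therefore work in the space of such polynomials.

Let $\mathcal V$ be the space of pairs $(P,\nu)$, where $P:\mathbb R^m\to\mathbb R^m$ is polynomial of degree at most $r-2$ and $\nu\in\mathbb R^m$. Let $\Pi_P$ be the orthogonal projector onto the span of the range of $P$. Define the $C^1$ map

$$\Theta(x,y)=(P_{x,y},\nabla_yF(x,y))\in\mathcal V,$$

where $P_{x,y}$ is the Taylor polynomial of degree $r-2$ of $z\mapsto\nabla_yf(x,y+z)$.

**Lemma 5.** *Suppose $f(x,\cdot)$ has growth order $p<r$. Write $y^*=y^*(x)$ and $P=P_{x,y^*}$. Then $\nabla_yf(x,y^*+z)$ and $P(z)$ depend on $z$ only through $\Pi_Pz$, and for small $z$,*

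$$\|\Pi_Pz\|^{r-2}\le C\|\nabla_yf(x,y^*+z)\|.$$

The next lemma supplies the vectors $w_k$.

**Lemma 6.** *$\mathcal V$ has a finite partition into semialgebraic $C^1$ submanifolds, on each of which $\Pi_P$ is $C^1$, with the following property. Let $(\dot P,\dot\nu)$ be tangent at $(P,\nu)$ to its piece. There is $C$ such that, for every small $\lambda>0$, some $C$-Lipschitz map $w_\lambda:\mathbb R^m\to\mathbb R^m$ satisfies $w_\lambda(0)=0$ and*

$$\|DP(z)w_\lambda(z)+\dot P(z)+\lambda\dot\nu\|\le C\|P(z)+\lambda\nu\|\quad\text{for all }z.\tag{4}$$

**Proposition 3.** *Suppose that at $x,x_1,x_2,\dots$ the LL objective has growth order $p<r$, and that $\Theta(\cdot,y^*(\cdot))$ maps all these points into one piece of the partition. If $t_j\downarrow0$ and*

$$\big(x_j-x,\ y^*(x_j)-y^*(x)\big)/t_j\to(d,v),$$

*then $Dy_K(x)d\to v$.*

Recall that an *approximate derivative* at $x$ is a derivative relative to a measurable set of density one at $x$. It equals the ordinary derivative whenever the latter exists.

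**Theorem 3.** *Let $f\in C^r$ and $2\le p<r$. Suppose $f(x,\cdot)$ has growth order $p$ at each point of a measurable set $E\subseteq\mathcal X$. Then at almost every $x\in E$, the maps $y^*$ and $\varphi$ are approximately differentiable, and $Dy_K(x)$ and $\nabla\varphi_K(x)$ converge to their approximate derivatives.*

## 5. Conclusions

The value guarantee of Liu et al. (2020) cannot be upgraded to a hypergradient guarantee by any algorithm, even for $C^\infty$ data. LLS or a finite growth order restores the possibility of estimation. For BDA itself, the critical growth order equals the order of smoothness. The boundary case $p=r$ is not settled here.

# Appendix

Appendix A proves the results of Section 3, and Appendix B proves those of Section 4.

## A. Proofs of Section 3

### A.1 Proof of Lemma 1

Since $M$ and $\vartheta$ are convex and nondecreasing, each $h_j(x,\cdot)$ is convex, and so is $f(x,\cdot)$.

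(1) Bernstein's inequality gives $\|e_i^{(k)}\|_\infty\le2i^k$. For $k\ge1$, the chain rule bounds $\|D^kh_j\|_\infty$ by $2\|D^kh_{j-1}\|_\infty$ plus a polynomial in $j$ and in the norms $\|D^ih_{j-1}\|_\infty$ with $1\le i<k$. This polynomial depends only on $k$. Induction on $k$ yields $\|D^kh_j\|_\infty\le B_k^{\,j}$, with $B_k$ independent of $(\mathbf e,\tau)$.

Also $|h_j|\le C2^j(1+\|y\|)$. Hence the series in Eq. (3) converges locally uniformly with all its derivatives, and the stated bounds hold. Choose $c_0$ so that $L_f=1$ is valid.

(2) If $u\ge e(x)$ and $t=\tau$, then all $\ell_j\le0$. Induction gives $h_j\le-1$, so $f=0$. At any other point, $\limsup_j\ell_j>0$. Then $h_j\ge j\ell_j-2>0$ for some $j$, so $f>0$.

(3) If $t\ne\tau$, there is $J_0$ with $J_0\ell_{J_0}-2>1$ near the point. In that neighborhood, $h_j\ge2^{j-J_0}$ for $j\ge J_0$. All constraints satisfy $\ell_j\le2+|u|+|t|$. So there is $J\ge J_0$ such that, on a bounded neighborhood, $2h_{j-1}\ge j\ell_j-1$ for all $j>J$, whatever the later constraints are. There $h_j=2h_{j-1}$ for $j>J$, and $f$ is determined by $\ell_1,\dots,\ell_J$. ∎

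### A.2 Proof of Lemma 2

Fix $x$ and the random seed, and let $\tau$ vary. Until a query has $t=\tau$, Lemma 1(3) shows that each answer is determined by the query point and finitely many binary digits of $\tau$. By induction, only countably many such histories occur, and hence only countably many next query points. So the line $t=\tau$ is hit for only countably many $\tau$.

By Fubini's theorem, the run almost surely consists of finitely many queries off that line. By Lemma 1(3), it is then determined by a finite, random number of terms of $\mathbf e$. Choose $I$ so that this number exceeds $I$ with probability at most $\delta$. ∎

### A.3 Proof of Theorem 1

Suppose the lower limit is at least $\epsilon$ on every problem in $\mathcal H$. Draw $\tau$ uniformly as well. For a trigonometric polynomial $e\le2$, let $A_K(e)$ be the event $|g_K(x)-e(x)e'(x)|\le B$. Fatou's lemma gives

$$\liminf_K\mathbb P(A_K(e))\ge\epsilon\quad\text{under every schedule with limit }e.\tag{5}$$

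A *prefix* is a finite initial part of a schedule. A prefix or schedule is *below* $e$ if each of its terms is strictly less than $e$ everywhere.

*Claim.* Every prefix below $e$ extends to a prefix $\pi$ below $e$ that is *locked* in the following sense. For some $K_0$, every schedule below $e$ that extends $\pi$ has $\mathbb P(A_K(e))\ge\epsilon/2$ for all $K\ge K_0$.

Suppose not, and extend the given prefix in stages $l=1,2,\dots$. The current prefix is not locked. So some schedule below $e$ extends it and has $\mathbb P(A_{K_l}(e))<\epsilon/2$ for some $K_l\ge l$. By Lemma 2, a sufficiently long prefix of that schedule forces $\mathbb P(A_{K_l}(e))<3\epsilon/4$ for all its extensions.

Take this prefix longer than both the current one and $\deg e$. Then append $e-\delta_l$, where $\delta_l\in(0,1/l)$ is small enough to preserve monotonicity. The stages produce a schedule with limit $e$ that violates Eq. (5). This proves the claim.

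Start with $e^{[1]}\equiv2$ and a locked extension $\pi_1$ of the prefix $(1)$. Given $e^{[l]}$ and $\pi_l$, put

$$e^{[l+1]}(x)=e^{[l]}(x)-\delta(2+\sin Nx).$$

Choose $\delta>0$ so small that $\pi_l$ is below $e^{[l+1]}$. Then choose the integer $N$ so large that, outside a subset of $[0,1]$ of measure $2^{-l}$,

$$\big|e^{[l+1]}(e^{[l+1]})'-e^{[i]}(e^{[i]})'\big|>2B\quad\text{for all }i\le l.$$

This is possible because $e^{[l+1]}\ge1$ and its derivative contains the term $-\delta N\cos Nx$. Extend $\pi_l$ to a prefix $\pi_{l+1}$ that is locked for $e^{[l+1]}$.

After $L$ rounds, complete $\pi_L$ to a schedule by repeating its last term. This schedule extends every $\pi_l$ and is below every $e^{[l]}$. For large $K$, each of the $L$ events $A_K(e^{[l]})$ therefore has probability at least $\epsilon/2$. The event with index $l+1$ meets the union of the earlier ones with probability at most $2^{-l}$. Hence $L\epsilon/2\le2$, which is false for $L>4/\epsilon$. ∎

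### A.4 Proof of Proposition 1

In both cases we compute approximate values $\hat\varphi_K$ such that $K(\hat\varphi_K-\varphi)\to0$ almost everywhere, and hence in measure. The estimator returns forward differences of $\hat\varphi_K$ with step $1/K$, or zero if a step leaves $\mathcal X$. Translations preserve measure, so this estimator is consistent. Below, the UL variable is fixed and omitted.

(1) Run gradient descent on $f$ with step $1/L_f$. Its iterates $z_j$ converge to the unique minimizer $y^*$. Stop at the first $j$ such that

$$f(w)-\|\nabla f(w)\|/j>f(z_j)$$

for every $w$ in a finite $(1/j)$-net of the sphere of radius $K^{-2}$ about $z_j$. By LLS and compactness, this test is eventually passed. Convexity then gives $f>f(z_j)$ on the whole sphere, so $\|z_j-y^*\|<K^{-2}$. Set $\hat\varphi_K=F(z_j)$.

(2) Let $\lambda=2^{-K}$, and let $y^\lambda$ minimize $f+\lambda F$. Comparison with $y^*$ gives

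$$0\le f(y^\lambda)-f^*\le\lambda(\varphi-F(y^\lambda)).$$

Thus $y^\lambda$ stays bounded. Projecting it onto $\mathcal S$ gives $\varphi-F(y^\lambda)\le C\operatorname{dist}(y^\lambda,\mathcal S)$. Growth order $p$ now yields $0\le\varphi-F(y^\lambda)\le C\lambda^{1/(p-1)}$.

Run gradient descent on $f+\lambda F$ until the gradient norm is at most $\sigma\lambda^2$. The resulting point $z$ is within $\lambda$ of $y^\lambda$. Set $\hat\varphi_K=F(z)$. ∎

## B. Proofs of Section 4

### B.1 Proof of Lemma 3

We use the following theorem of Xu (2004). Let $V$ be a contraction, and let $T$ be nonexpansive with a fixed point. Suppose $\alpha_k\in(0,1)$, $\alpha_k\to0$, $\sum\alpha_k=\infty$ and $\alpha_{k+1}/\alpha_k\to1$. Then $y_{k+1}=\alpha_kVy_k+(1-\alpha_k)Ty_k$ converges to the fixed point $\bar y$ of $T$ satisfying $\langle\bar y-V\bar y,y-\bar y\rangle\ge0$ for all fixed points $y$ of $T$.

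With $V=I-s_u\nabla_yF$ and $T=I-s_l\nabla_yf$, this gives $y_k\to y^*$.

Omit $x$, and put $a_k=\|y_{k+1}-y_k\|$ and

$$\Phi_k=\alpha_ks_u(F-F(y^*))+(1-\alpha_k)s_l(f-f^*).$$

For large $k$, $\Phi_k$ is convex and $\frac32$-smooth. Since $\alpha_k-\alpha_{k+1}=O(k^{-2})$ and $y_k\to y^*$, the descent lemma gives

$$\Phi_{k+1}(y_{k+1})\le\Phi_k(y_k)-\tfrac14a_k^2+o(k^{-2}).$$

We have $\Phi_k(y_k)\to0$, and convexity gives $\Phi_k(y_k)\le a_k\|y_k-y^*\|$. Let $R_k=\sum_{j\ge k}a_j^2$ and fix $\epsilon\in(0,\frac12)$. Summing the last display shows that $R_k\le\epsilon(a_k+1/k)$ for large $k$.

Suppose $R_{2K}>2\epsilon/K$ for some large $K$. For $K\le k<2K$ we then have $a_k\ge R_k/(2\epsilon)$, and so $1/R_{k+1}-1/R_k\ge1/(4\epsilon^2)$. This gives $R_{2K}\le4\epsilon^2/K$, a contradiction. Hence $R_k=o(1/k)$.

For fixed $\eta\in(0,\frac12)$, some $j\in[(1-\eta)K,K]$ therefore has $a_j=o(1/K)$. The update maps are nonexpansive, and consecutive ones differ by $O(k^{-2})$ on bounded sets. So $a_{k+1}\le a_k+Ck^{-2}$, and $a_K\le o(1/K)+C\eta/K$. Let $\eta\downarrow0$. ∎

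### B.2 Proof of Lemma 4

Choose $\zeta_j\in C_c^\infty$ converging to $\zeta$ almost everywhere on $\mathcal X$. By repeating terms, we may assume $\|\zeta_j\|_{C^k}\le C_kj$ for all $j$ and $k$.

Let $\varsigma_j$ be the fractional-part function mollified at scale $j^{-2}$. Then $|\varsigma_j^{(k)}|\le C_kj^{2k}$, and $\varsigma_j'=1$ outside a set of measure at most $2j^{-2}$ in each period. With $N_j=j^22^j$, put

$$\rho_j(x)=N_j^{-1}\sum_{i=1}^n[\zeta_j(x)]_i\,\varsigma_j(N_j[x]_i).$$

Then $|\rho_j|\le C2^{-j}/j$ and $|\partial^\beta\rho_j|\le C_\beta\,j^{1+4|\beta|}2^{j(|\beta|-1)}$. Outside a subset of $\mathcal X$ of measure at most $2nj^{-2}$, we have $\nabla\rho_j=\zeta_j+O(j/N_j)$. By Borel–Cantelli, $\nabla\rho_j\to\zeta$ almost everywhere.

Take a smooth $\chi\ge0$, supported in $[\frac12,2]$, with $\sum_{j\in\mathbb Z}\chi(2^jt)=1$ for $t>0$. Set

$$\rho(x,t)=\sum_{j\ge j_0}\chi(2^jt)\rho_j(x).$$

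Only indices with $2^{-j}\in[t/2,2t]$ contribute, and each contributes $O(1/j)$ to $\partial_t\rho$. For large $j_0$, this gives the support condition and (1). The bounds on $\rho_j$ give (2). For small $t$, $\nabla_x\rho$ is a convex combination of gradients $\nabla\rho_j$ with large $j$, which gives (3). ∎

### B.3 Proof of Theorem 2

Apply Lemma 4 with $\zeta=\nabla\psi-g$. Let $a$ be odd and equal to $t^{p-1}$ on $[0,1]$. Choose it smooth on $(0,\infty)$, with positive bounded derivative there. Define

$$F(x,y)=\psi(x)+\tfrac12y^2-y,\qquad f(x,y)=\int_0^ya\big(t-\rho(x,t)\big)\,dt.$$

*Regularity.* For $t>0$, we have $t-\rho\in[t/2,3t/2]$. The chain rule and Lemma 4(2) give $|\partial^\beta[a(t-\rho)]|\le Ct^{p-1-|\beta|-\epsilon}$ for small $t>0$. Choose $\epsilon<p-r$. These bounds are then integrable for $|\beta|\le r$, and all derivatives of $f$ of order at most $r$ are $O(|y|^{p-r-\epsilon})$ as $y\to0$, uniformly in $x$. Hence $f\in C^r$.

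The second derivative $\partial_y^2f=a'(y-\rho)(1-\partial_y\rho)$ is nonnegative and bounded. On bounded sets, $f$ is comparable to $|y|^p$. So Assumption 1 holds, the growth order is $p$, $\mathcal S\equiv\{0\}$ and $\varphi=\psi$.

For the $C^\infty$ version, take $a(t)=\exp(-1/t)$ for $t>0$. Every derivative of $f$ then tends to zero as $y\to0$. In both versions, $a'(t)\to0$ and $a'(t)/a(t)\to\infty$ as $t\downarrow0$.

*Hypergradients.* Fix $x$ as in Lemma 4(3), and write $t_k=y_k-\rho(x,y_k)$. By Lemma 3, $y_k\to0$ and

$$(1-\alpha_k)s_l\,a(t_k)=s_u\alpha_k(1-y_k)+o(1/k).$$

Thus $ka(t_k)$ has a positive limit. It follows that $y_k>0$ for large $k$ and that $ka'(t_k)\to\infty$. Differentiating Eq. (2) gives

$$\nabla y_{k+1}=(1-H_k)\nabla y_k+(1-\alpha_k)s_l\,a'(t_k)\nabla_x\rho(x,y_k),$$

where $H_k=s_u\alpha_k+(1-\alpha_k)s_l\,a'(t_k)(1-\partial_y\rho(x,y_k))$. The last term of the recursion equals $H_k(\zeta(x)+o(1))$. Since $H_k\in(0,1)$ eventually and $\sum H_k=\infty$, we get $\nabla y_k\to\zeta(x)$. Therefore

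$$\nabla\varphi_K=\nabla\psi+(y_K-1)\nabla y_K\to\nabla\psi-\zeta=g.\qquad∎$$

### B.4 Proof of Proposition 2

Let $\kappa=s_u\sigma$. Admissibility gives $\|I-H_k\|\le1-\kappa\alpha_k$. The error $u_k=Dy_k(x)d-v$ satisfies $u_{k+1}=(I-H_k)u_k-b_k$, so

$$u_{k+1}-w_{k+1}=(I-H_k)(u_k-w_k)-(H_kw_k+b_k)-(w_{k+1}-w_k).$$

On a block, $\alpha_k\ge c/(2K)$. For large $K$, the two properties therefore give

$$\|u_{k+1}-w_{k+1}\|\le(1-\kappa\alpha_k)\|u_k-w_k\|+\kappa\alpha_kC'\eta,$$

with $C'$ independent of $\eta$. Put $\Delta_k=\max(0,\|u_k\|-C'\eta)$. Since $w_k=o(1)$,

$$\Delta_k\le\Delta_K\prod_{j=K}^{k-1}(1-\kappa\alpha_j)+o(1)\qquad(K\le k\le K').$$

At $k=K'$, the product tends to $(1+\eta)^{-\kappa c}<1$. Along consecutive blocks, $\Delta_k$ thus tends to zero at the endpoints, and then also between them. So $\limsup\|u_k\|\le C'\eta$ for every $\eta$. ∎

### B.5 Proof of Lemma 5

Suppose $\mathcal S(x)$ is not affine. Then some line in its affine hull passes through a relative interior point and leaves the set. At distance $t$ beyond the exit point, a supporting hyperplane shows that the distance to $\mathcal S(x)$ is at least a constant times $t$. But $f-f^*=o(t^r)$ there, since $f-f^*$ vanishes on the preceding segment. This contradicts $p<r$.

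Hence $\mathcal S(x)=y^*+L$ for a subspace $L$. A finite convex function that is constant on a line is constant on every parallel line. So $\tilde f(z)=f(x,y^*+z)-f^*(x)$ is invariant under translation by $L$. The same holds for its Taylor polynomial $Q$ of degree $r-1$, and for $P=\nabla Q$.

For a unit vector $\xi\perp L$, the polynomial $t\mapsto Q(t\xi)$ is nonzero. Otherwise $\tilde f(t\xi)=O(t^r)$, again contradicting $p<r$. Thus the range of $P$ spans exactly $L^\perp$, which proves the first assertion.

By compactness and equivalence of norms on polynomials, there is $c_1>0$ with $\max_{0\le s\le t}|Q(s\xi)|\ge c_1t^{r-1}$ for all such $\xi$ and all $t\in(0,1]$. Since $\tilde f(s\xi)$ is nonnegative and nondecreasing for $s\ge0$,

$$\tilde f(t\xi)\ge c_1t^{r-1}-Ct^r.$$

Combining this with the convexity bound $\tilde f(z)\le\|\nabla\tilde f(z)\|\,\|\Pi_Pz\|$ proves the second assertion. ∎

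### B.6 Proof of Lemma 6

We use the standard semialgebraic facts of monotonicity, definable choice and $C^1$ cell decomposition (van den Dries, 1998). We also use that a semialgebraic function of $\lambda$ that is nonzero near $0^+$ is asymptotic to a nonzero multiple of a rational power of $\lambda$.

The remaining tool is Theorem 1.1 of Fefferman & Shvartsman (2018):

> Assign a nonempty compact convex subset of $\mathbb R^m$ to each point of a metric space. If every restriction to at most $2^m$ points has a $C$-Lipschitz selection, then there is a global $\gamma_mC$-Lipschitz selection, where $\gamma_m$ depends only on $m$.

*Step 1: logarithmic derivatives.* Let finitely many semialgebraic functions $h(s,\lambda)$ be given on $U\times(0,1)$, where $U$ is an open box. We show that for some $s\in U$ and some $C$, they are all $C^1$ near $(s,\lambda)$ and satisfy $|\partial_{s_1}h|\le C|h|$ at $(s,\lambda)$, for all small $\lambda$.

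By cell decomposition, we may shrink $U$ and the range of $\lambda$ so that each $h$ is $C^1$ and both $h$ and $\partial_{s_1}h$ have constant sign. Discard the functions that vanish identically.

Consider the semialgebraic set of $s$ where $|\partial_{s_1}h/h|\to\infty$ as $\lambda\downarrow0$. If it had interior, it would contain a segment parallel to the $s_1$-axis. For distinct $s,s'$ on this segment, Fatou's lemma would give $\big|\log|h(s,\lambda)/h(s',\lambda)|\big|\to\infty$. The rational exponents of $h(s,\cdot)$ would then be pairwise distinct along the segment, which is impossible.

These sets are therefore nowhere dense. At any $s$ outside their union, all the ratios are bounded by monotonicity.

*Step 2: reduction to finitely many points.* Let $N=2^m$, $\theta=(P,\nu)$, $\dot\theta=(\dot P,\dot\nu)$ and $\mathbf z=(z_0,\dots,z_N)$ with $z_0=0$. Define $\Lambda(\theta,\dot\theta,\lambda,\mathbf z)\in[0,\infty]$ as the infimum of the $C\ge0$ for which there are $w_0=0,w_1,\dots,w_N$ satisfying, for all $i,j$,

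$$\|w_i-w_j\|\le C\|z_i-z_j\|,\qquad\|DP(z_i)w_i+\dot P(z_i)+\lambda\dot\nu\|\le C\|P(z_i)+\lambda\nu\|.$$

Call $\dot\theta$ *good* at $\theta$ if $\sup_{\mathbf z}\Lambda$ is bounded as $\lambda\downarrow0$. This is a semialgebraic condition, and the good vectors at $\theta$ form a linear subspace.

For a good vector, take $C$ larger than that bound. Assign to each $z$ the set of $w$ with $\|w\|\le C\|z\|$ that satisfy Eq. (4) at $z$. These sets are nonempty, compact and convex, and the Fefferman–Shvartsman theorem yields $w_\lambda$. It remains to find a partition on which all tangent vectors are good.

*Step 3: stratification.* Let $\mathcal M\subseteq\mathcal V$ be a semialgebraic $C^1$ manifold of positive dimension. We show that the points with a bad tangent vector form a set of smaller dimension.

Otherwise, after shrinking a chart and relabeling its coordinates, there is a semialgebraic $C^1$ chart $s\mapsto\theta(s)=(P_s,\nu_s)$ on a box where $\partial_{s_1}\theta(s)$ is always bad. By monotonicity, $\sup_{\mathbf z}\Lambda\to\infty$ as $\lambda\downarrow0$ for each $s$. Definable choice gives a semialgebraic $\mathbf z(s,\lambda)$ at which $\Lambda\ge\min(\sup_{\mathbf z}\Lambda,1/\lambda)-1$. Along this choice, $\Lambda\to\infty$ for each $s$.

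Apply Step 1 to the components of $z_i-z_j$ and of $P_s(z_i)+\lambda\nu_s$. At the resulting $s$, the vectors $w_i=\partial_{s_1}z_i$ show that $\Lambda$ stays bounded. This is a contradiction.

Now partition $\mathcal V$ into semialgebraic $C^1$ manifolds on which the semialgebraic map $\Pi_P$ is $C^1$. Remove the relative closure of the bad set from each piece, and repeat on the removed set. Its dimension drops at each round, so the process terminates. ∎

### B.7 Proof of Proposition 3

Write $y^*=y^*(x)$, $(P,\nu)=\Theta(x,y^*)$, $\Pi=\Pi_P$ and $z_k=y_k(x)-y^*$. The vector $(\dot P,\dot\nu)=D\Theta(x,y^*)[d,v]$ is tangent to the piece. The projectors $\Pi_j$ at $x_j$ satisfy $(\Pi_j-\Pi)/t_j\to\dot\Pi$ for some $\dot\Pi$.

By Lemma 3, $z_k\to0$ and $\nabla_yf(x,y_k)=O(1/k)$. Lemma 5 then gives

$$\|\Pi z_k\|^{r-2}=O(1/k).\tag{6}$$

Consider the $C^1$ map $R(x',y',z)=\nabla_yf(x',y'+z)-P_{x',y'}(z)$. Write $R(z)$ for its value at $(x',y')=(x,y^*)$, and $\dot R(z)$ for its derivative there in the direction $(d,v)$. Taylor's theorem gives

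$$R(z)=O(\|z\|^{r-1}),\qquad DR(z)=O(\|z\|^{r-2}),\qquad\dot R(z)=o(\|z\|^{r-2}).$$

The last estimate holds because $\dot R$ is the remainder after the degree-$(r-2)$ expansion of the $C^{r-2}$ map $z\mapsto D\nabla_yf(x,y^*+z)[d,v]$.

By Lemma 5, $R(z)=R(\Pi z)$ and $DR(z)=DR(\Pi z)$. Likewise, $R(x_j,y^*(x_j),z)=R(x_j,y^*(x_j),\Pi_jz)$. Taking difference quotients along $j$ gives

$$\dot R(z)=\dot R(\Pi z)+DR(\Pi z)\dot\Pi z.$$

With Eq. (6), we obtain $R(z_k)=o(1/k)$, $DR(z_k)=O(1/k)$ and $\dot R(z_k)=o(1/k)$.

Put $\mu_k=(1-\alpha_k)s_l$ and $\lambda_k=\alpha_ks_u/\mu_k$. Since $F\in C^2$ and $G_k(x,y_k)=o(1/k)$, it follows that

$$P(z_k)+\lambda_k\nu=o(1/k),$$

$$H_k/\mu_k=DP(z_k)+O(1/k),\qquad b_k/\mu_k=\dot P(z_k)+\lambda_k\dot\nu+o(1/k).$$

On the block starting at $K$, take $w_k=w_{\lambda_K}(z_k)$ from Lemma 6. The slow variation property follows from Lemma 3 and the uniform Lipschitz bound.

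On this block, $|\lambda_k-\lambda_K|\le(C\eta+o(1))/K$. Using $w_k=o(1)$ and Eq. (4), we get

$$\|H_kw_k+b_k\|\le C\|P(z_k)+\lambda_K\nu\|+C|\lambda_k-\lambda_K|+o(1/K)\le(C\eta+o(1))/K,$$

with $C$ independent of $\eta$. This is the small residual property, so Proposition 2 applies. ∎

### B.8 Proof of Theorem 3

We may take $r$ finite. The map $y^*$ is Borel, being a pointwise limit of continuous maps. By Lusin's theorem, $E$ is, up to a null set, a countable union of compact sets $E'$ on each of which $y^*$ is continuous and $\Theta(\cdot,y^*(\cdot))$ stays in one piece. Let $x\in E'$ be a density point of such a set.

Suppose that $\|y^*(x')-y^*(x)\|/\|x'-x\|$ is unbounded as $x'\to x$ within $E'$. Then a subsequence satisfies the hypothesis of Proposition 3 with $d=0$ and $\|v\|=1$. This is impossible, because $Dy_K(x)0=0$. So these quotients are bounded.

By density, every $d\in\mathbb R^n$ is a limit of $(x_j-x)/t_j$ with $x_j\in E'$ and $t_j\downarrow0$. Along a subsequence, $(y^*(x_j)-y^*(x))/t_j$ also converges. Proposition 3 shows that $Dy_K(x)d$ converges for every $d$, so $Dy_K(x)\to A$ for some matrix $A$.

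The same proposition shows that every limit $(d,v)$ of such difference quotients has $v=Ad$. Hence $A$ is the derivative of $y^*$ at $x$ relative to $E'$. By the chain rule,

$$\nabla\varphi_K(x)\to\nabla_xF(x,y^*(x))+A^\top\nabla_yF(x,y^*(x)),$$

and this limit is the gradient of $\varphi$ at $x$ relative to $E'$. Almost every point of $E'$ is a density point, which completes the proof. ∎
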